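\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}

\begin{document}

\title{Nonnegative unbiased variance estimation in the particle filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variance of an unnormalized particle approximation, such as a likelihood estimate, can be estimated without bias from the run which produced it, but the known estimator takes negative values. We ask whether this can be avoided, and find a sharp threshold. With $N$ particles, a nonnegative unbiased estimator exists when the number of time steps is at most $(N-1)\log2$. For test functions whose range contains an interval, no such estimator, of any form, exists once that number reaches $N\log2$, and for odd $N$ we give an exact criterion. The threshold does not depend on the potential functions. The estimator we construct is consistent for the asymptotic variance. Beyond the threshold, we determine to within one particle how large a run is needed. We also show that the terms of the asymptotic variance, other than the last, never admit nonnegative unbiased estimators.
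\end{abstract}

\section{Introduction}

The genealogy of a particle filter carries enough information to assess its Monte Carlo error. \citet{CL} used it to obtain consistent estimators of asymptotic variances. These are sums of squares, and are in general biased. \citet{LW} obtained an estimator which is exactly unbiased for the variance of an unnormalized approximation, for any number of particles. It is a difference of two terms, and can be negative. Later work has addressed stability over time \citep{OD,MO}, adaptive algorithms \citep{DG}, backward sampling \citep{JLP} and the variances of filters other than the one simulated \citep{CHR}. A negative estimate provides no standard error, and truncating it at zero removes the lack of bias which justifies averaging over runs. Whether an estimator can be both nonnegative and unbiased does not seem to have been asked.

Sign constraints have been studied in other settings. \citet{JT} consider nonnegative unbiased estimation of functions of a mean. Closer to our problem is the literature on variance components, where a between-group variance typically has no nonnegative unbiased estimator \citep{LaMotte,Puk,Ghosh}. The variance of a particle filter combines such components across generations, with random group sizes and weights, and these results do not decide the matter for it.

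We show that the answer depends on whether the product $\prod_p(1-1/N_p)$, which corrects the bias in the estimator of Lee and Whiteley, is above or below one half. Above one half, apart from a rounding correction, we construct an estimator by following the families of two initial particles and updating a $2\times2$ positive semidefinite matrix. Below one half we exclude all estimators, quadratic or not, by continuing the identity which expresses lack of bias to a negative correlation within families.

\section{Particle filters and the sign constraint}

\subsection{Notation}

Let $\mathcal L(\mathcal X)$ be the bounded measurable real functions on a measurable space $(\mathsf X,\mathcal X)$, with supremum norm $\|\cdot\|$. Integrals are written $\mu(f)$, and $[m]=\{1,\dots,m\}$. We identify $\mu\otimes\nu$ with the bilinear form $(f_1,f_2)\mapsto\mu(f_1)\nu(f_2)$, and $\cov_\mu$ is the covariance form of a probability measure $\mu$.

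\subsection{Feynman--Kac models and their approximations}

We use the setting of \citet{LW}. Fix $n\geq1$, an initial distribution $M_0$, Markov kernels $M_1,\dots,M_n$ and bounded, strictly positive potentials $G_0,\dots,G_n$. Put $Q_p(x,\cdot)=G_{p-1}(x)M_p(x,\cdot)$ and $Q_{p,n}=Q_{p+1}\cdots Q_n$, with $Q_{n,n}$ the identity. The measures of interest are $\gamma_0=M_0$, $\gamma_p=\gamma_{p-1}Q_p$ and $\eta_p=\gamma_p/\gamma_p(1)$.

\begin{algo}\label{alg:pf}
The filter with particle numbers $N_0,\dots,N_n\geq2$.
\begin{enumerate}
\item Draw $\zeta_0^i\sim M_0$ independently, and put $E_0^i=i$, for $i\in[N_0]$.
\item For $p=1,\dots,n$, and independently for $i\in[N_p]$: choose a parent $A_{p-1}^i=a$ with probability proportional to $G_{p-1}(\zeta_{p-1}^a)$, draw $\zeta_p^i\sim M_p(\zeta_{p-1}^a,\cdot)$, and put $E_p^i=E_{p-1}^a$.
\end{enumerate}
\end{algo}

The Eve index $E_p^i$ identifies the initial ancestor of $\zeta_p^i$. Let $\eta_p^N$ be the empirical distribution of the particles at time $p$, and $\gamma_p^N=\{\prod_{q<p}\eta_q^N(G_q)\}\eta_p^N$. In a hidden Markov model, $\gamma_n^N(G_n)$ is the usual estimate of the likelihood of $n+1$ observations. Three sequences of constants will recur:
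\[
\omega_p=\prod_{q=0}^p\Bigl(1-\frac1{N_q}\Bigr),\qquad
\lambda_p=\frac{\omega_p}{1-\omega_p},\qquad
\kappa_p=N_p(1-\omega_p).
\]
The following facts are taken from \citet[Sections 2--4]{LW}.

\begin{proposition}\label{prop:known}
Let $\varphi\in\mathcal L(\mathcal X)$.
\begin{enumerate}
\item $E\{\gamma_n^N(\varphi)\}=\gamma_n(\varphi)$, and the random measure
\[
\mu^N=\frac{\gamma_n^N(1)^2}{\omega_nN_n^2}\sum_{i,j:E_n^i\neq E_n^j}\delta_{(\zeta_n^i,\zeta_n^j)}
\]
has expectation $\gamma_n\otimes\gamma_n$.
\item If $N_p=\lceil c_pN\rceil$ with $c_p>0$ and $N\to\infty$, then $\gamma_n^N(\varphi)\to\gamma_n(\varphi)$ almost surely and $N\var\{\gamma_n^N(\varphi)\}\to\gamma_n(1)^2\sigma_n^2(\varphi)$, where
\[
\sigma_n^2(\varphi)=\sum_{p=0}^n\frac{v_{p,n}(\varphi)}{c_p},\qquad
\gamma_n(1)^2v_{p,n}(\varphi)=\gamma_p(1)\gamma_p\{Q_{p,n}(\varphi)^2\}-\gamma_n(\varphi)^2 .
\]
\end{enumerate}
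\end{proposition}

The unbiased estimator of Lee and Whiteley is
\begin{equation}\label{eq:LW}
\gamma_n^N(1)^2V_n^N(\varphi)=\gamma_n^N(\varphi)^2-\mu^N(\varphi\otimes\varphi).
\end{equation}
If $N_p=N$ and the Eve indices at time $n$ are distinct, for example, then $V_n^N(1)=1-\{N/(N-1)\}^n<0$.

\subsection{A threshold}\label{sec:threshold}

By an \emph{estimator based on $m_{0:n}$ particles} we mean a measurable real function of the output $(A,\zeta)$ of Algorithm~\ref{alg:pf}, run with particle numbers $m_{0:n}$. Like (\ref{eq:LW}), it may involve the potentials, the test function and the particle numbers, but not $M_{0:n}$, which are accessed only by simulation. It is \emph{unbiased} if it has the required expectation for every $M_{0:n}$. Auxiliary randomization adds nothing, since it can be integrated out.

The quantity to be estimated is $\var\{\gamma_n^N(\varphi)\}$, the variance under $N_{0:n}$. The case of main interest is that of a \emph{single run}, $m_{0:n}=N_{0:n}$. Allowing larger $m_p$ will show what is needed when a single run is insufficient. Our negative results use one condition.

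\medskip
\noindent(R)\quad Singletons are measurable, and the range of $\varphi$ contains a non-empty open interval $J$.
\medskip

\noindent It holds for every non-constant, bounded continuous function on $\mathbb R^d$.

\begin{theorem}\label{thm:main}
Fix any potentials, any $\varphi\in\mathcal L(\mathcal X)$, and integers $m_p\geq N_p$, $0\le p\le n$.
\begin{enumerate}
\item If $2\kappa_p\leq m_p-1/m_p$ for all $p\in[n]$, then $\var\{\gamma_n^N(\varphi)\}$ has a nonnegative unbiased estimator based on $m_{0:n}$ particles.
\item If (R) holds and such an estimator exists, then $2\kappa_n\leq m_n$. If $m_n$ is odd, then moreover $2\kappa_n\leq m_n-1/m_n$.
\end{enumerate}
\end{theorem}

All proofs are in the appendix, and Sections~\ref{sec:moments}--\ref{sec:negative} develop the results on which they rest. For constant particle numbers the theorem takes a simple form.

\begin{corollary}\label{cor:main}
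Suppose that (R) holds and $N_p=N$ for all $p$.
\begin{enumerate}
\item For odd $N$, a nonnegative unbiased single-run estimator of $\var\{\gamma_n^N(\varphi)\}$ exists if and only if
\begin{equation}\label{eq:threshold}
\Bigl(1-\frac1N\Bigr)^{n+1}\geq\frac12\Bigl(1+\frac1{N^2}\Bigr).
\end{equation}
For even $N$, (\ref{eq:threshold}) is sufficient and $(1-1/N)^{n+1}\geq1/2$ is necessary, which leaves at most one value of $n$ undecided.
\item Such an estimator exists if $n+1\leq(N-1)\log2$, and does not exist if $n+1\geq N\log2$.
\item The least $m\geq N$ such that a nonnegative unbiased estimator can be based on $m$ particles at every time is either $\max\{N,\lceil2\kappa_n\rceil\}$ or the next integer.
\end{enumerate}
\end{corollary}

A simple model explains the role of $2\kappa_n$. Suppose that $G_p\equiv1$, that each initial particle draws a label which its descendants inherit, and that $\varphi(\zeta_n^i)$ has mean $h$ and variance $d$ depending on the label. Then
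\begin{equation}\label{eq:neutral}
\var\{\gamma_n^N(\varphi)\}=(1-\omega_n)\Bigl\{\var(h)+\frac{E(d)}{\kappa_n}\Bigr\}.
\end{equation}
The term in braces is half the expected squared difference between the averages of two unrelated families with $\kappa_n$ members each. Theorem~\ref{thm:main} says that, up to rounding, nonnegative unbiased estimation is possible just when there is room for two such families. No other form of estimator does better, and unequal weights, however extreme, require no further room.

\section{Second moments and their splitting}\label{sec:moments}

\subsection{A recursion for the covariance}

Let $\Gamma_p(f_1,f_2)=\cov\{\gamma_p^N(f_1),\gamma_p^N(f_2)\}$. For a bilinear form $C$ on $\mathcal L(\mathcal X)$, define
\[
\mathcal Q_pC(f_1,f_2)=C(Q_pf_1,Q_pf_2),\qquad
\mathcal D_pC(f_1,f_2)=C\{G_{p-1},Q_p(f_1f_2)\}-\mathcal Q_pC(f_1,f_2).
\]
The next lemma is a recursive version of the second moment formula of \citet{CDG}.

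\begin{lemma}\label{lem:rec}
$\Gamma_0=N_0^{-1}\cov_{M_0}$ and
$\Gamma_p=\mathcal Q_p\Gamma_{p-1}+N_p^{-1}\mathcal D_p(\Gamma_{p-1}+\gamma_{p-1}\otimes\gamma_{p-1})$ for $p\in[n]$.
\end{lemma}

\subsection{Splitting a quadratic form over family sizes}\label{sec:split}

We shall reproduce this recursion with nonnegative quadratic forms $\alpha y^2+\alpha'y'^2-2\beta yy'$ in the averages $y,y'$ of two families. Their coefficients lie in the closed convex cone
\[
\mathsf S=\{s=(\alpha,\alpha',\beta)\in[0,\infty)^3:\beta^2\leq\alpha\alpha'\}.
\]
Fix integers $2\leq N\leq m$ and $\lambda>0$. A \emph{splitting} of $s\in\mathsf S$ is a collection of elements $s[k,k']\in\mathsf S$, indexed by integers $k,k'\geq0$ with $k+k'\leq m$, whose components satisfy $\alpha[0,k']=\alpha'[k,0]=0$ and
\begin{equation}\label{eq:split}
\sum s[k,k']=s+\frac{\lambda\beta}N(1,1,1),\qquad
\sum\frac{\alpha[k,k']}k=\frac{\alpha+\lambda\beta}N,\qquad
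\sum\frac{\alpha'[k,k']}{k'}=\frac{\alpha'+\lambda\beta}N .
\end{equation}
The sums are over $(k,k')$, and $0/0=0$. One should think of $k$ and $k'$ as the sizes of the two families in the next generation. The last two equations then fix how much sampling variance their averages contribute. The following lemma is the main step of the construction.

\begin{lemma}\label{lem:split}
If $2(N+\lambda)/(1+\lambda)\leq m-1/m$, then every $s\in\mathsf S$ has a splitting. The splitting of least Euclidean norm is a measurable function of $s$.
\end{lemma}

Often a splitting can be written down. If $\beta=0$, take $s[N,0]=(\alpha,0,0)$ and $s[0,N]=(0,\alpha',0)$, with all other entries zero. If $\beta>0$, let
\[
\theta=\frac{N\alpha+\lambda\beta}{\alpha+\lambda\beta},\qquad
\theta'=\frac{N\alpha'+\lambda\beta}{\alpha'+\lambda\beta},
\]
and let $q_\theta$ be the distribution on $\{\lfloor\theta\rfloor,\lceil\theta\rceil\}$ with $\sum_kq_\theta(k)/k=1/\theta$. Provided that $\lceil\theta\rceil+\lceil\theta'\rceil\leq m$, a splitting is
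\begin{equation}\label{eq:explicit}
s[k,k']=q_\theta(k)\,q_{\theta'}(k')\Bigl\{s+\frac{\lambda\beta}N(1,1,1)\Bigr\}.
\end{equation}
We use these two rules whenever they apply, and the splitting of least norm otherwise.

\section{The estimator}\label{sec:estimator}

\subsection{Construction and lack of bias}

Assume the condition of Theorem~\ref{thm:main}, part 1, and run Algorithm~\ref{alg:pf} with particle numbers $m_{0:n}$. Since $(N_p+\lambda_{p-1})/(1+\lambda_{p-1})=\kappa_p$, Lemma~\ref{lem:split} applies with $(N,m,\lambda)=(N_p,m_p,\lambda_{p-1})$.

Arrange the initial particles in $L=\lfloor m_0/2\rfloor$ pairs. For each pair we maintain disjoint sets $I_p,I_p'\subseteq[m_p]$ and coefficients $s_p=(\alpha_p,\alpha_p',\beta_p)\in\mathsf S$. Write $k_p,k_p'$ for the sizes of the two sets, and $\xi_p,\xi_p'$ for the empirical distributions of their particles, an empty set giving the zero measure.

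\begin{algo}\label{alg:pair}
The contribution of pair $j\in[L]$.
\begin{enumerate}
\item Put $I_0=\{2j-1\}$, $I_0'=\{2j\}$ and $s_0=(1,1,1)/(2N_0)$.
\item For $p=1,\dots,n$:
\begin{enumerate}
\item With $g=\xi_{p-1}(G_{p-1})$ and $g'=\xi_{p-1}'(G_{p-1})$, put
$\hat s=(\alpha_{p-1}g^2,\alpha_{p-1}'g'^2,\beta_{p-1}gg')$.
\item Put $\tau=1/2$ if $I_{p-1}\cup I_{p-1}'=[m_{p-1}]$, and $\tau=1$ otherwise. Form $I_p$ from the children of $I_{p-1}$, and $I_p'$ from those of $I_{p-1}'$, retaining each child independently with probability $\tau$.
\item Split $\hat s$ with parameters $(N_p,m_p,\lambda_{p-1})$, and put $s_p=\hat s[k_p,k_p']/\Pi_p(k_p,k_p')$. Here
\[
\Pi_p(k,k')=\frac{m_p!\,\pi^k\pi'^{k'}(1-\pi-\pi')^{m_p-k-k'}}{k!\,k'!\,(m_p-k-k')!},\qquad
(\pi,\pi')=\frac{\tau\,(k_{p-1}g,\,k_{p-1}'g')}{\sum_iG_{p-1}(\zeta_{p-1}^i)} .
\]
\end{enumerate}
\item Return $T_j(\varphi)=\alpha_n\xi_n(\varphi)^2+\alpha_n'\xi_n'(\varphi)^2-2\beta_n\xi_n(\varphi)\xi_n'(\varphi)$.
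\end{enumerate}
\end{algo}

The estimator is
\[
T_n^N(\varphi)=\frac1L\sum_{j\in[L]}T_j(\varphi),
\]
which is nonnegative because $s_n\in\mathsf S$. The function $\Pi_p$ is the conditional distribution of $(k_p,k_p')$, so step 2(c) is inverse probability weighting in the manner of \citet{HT}. The use of pairwise contrasts recalls the estimator of \citet{YG}.

The thinning in step 2(b) serves only to keep all sizes possible when the two families fill the population. Until that happens, $I_p$ and $I_p'$ are the particles with Eve indices $2j-1$ and $2j$. When the explicit splittings apply, the cost of treating all pairs is linear in the number of particles at each time.

To verify lack of bias, introduce the random bilinear forms
\[
U_p=\beta_p(\xi_p\otimes\xi_p'+\xi_p'\otimes\xi_p),\qquad
C_p=\alpha_p\,\xi_p\otimes\xi_p+\alpha_p'\,\xi_p'\otimes\xi_p'-U_p,
\]
so that $T_j(\varphi)=C_n(\varphi,\varphi)$. Let $\mathcal F_p$ be generated by the particles up to time $p$, their parent indices and the retention decisions concerning them.

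\begin{lemma}\label{lem:mean}
The forms $C_p$ and $U_p$ are integrable and, for $p\in[n]$,
\begin{align}
E(C_p\mid\mathcal F_{p-1})&=\mathcal Q_pC_{p-1}+N_p^{-1}\mathcal D_p\{C_{p-1}+(1+\lambda_{p-1})U_{p-1}\},\label{eq:C}\\
E(U_p\mid\mathcal F_{p-1})&=(1+\lambda_{p-1}/N_p)\,\mathcal Q_pU_{p-1}.\label{eq:U}
\end{align}
Consequently $E(C_p)=\Gamma_p$ and $E(U_p)=(1-\omega_p)\gamma_p\otimes\gamma_p$ for $0\leq p\leq n$.
\end{lemma}

The cross term of the quadratic form thus supplies the estimate of $\gamma_p\otimes\gamma_p$ which Lemma~\ref{lem:rec} requires at the next step. This is why three coefficients are enough.

\subsection{Consistency}

Take $m_p=N_p=\lceil c_pN\rceil$, with $n$ fixed. The $\kappa_p$ are then bounded, so $T_n^N$ is defined for all large $N$. It has the consistency properties known for (\ref{eq:LW}), under the same assumptions.

\begin{theorem}\label{thm:consistent}
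For every $\varphi\in\mathcal L(\mathcal X)$, as $N\to\infty$:
\begin{enumerate}
\item $E\bigl|NT_n^N(\varphi)-\gamma_n(1)^2\sigma_n^2(\varphi)\bigr|\to0$,
\item $NT_n^N\{\varphi-\eta_n^N(\varphi)\}/\gamma_n^N(1)^2\to\sigma_n^2\{\varphi-\eta_n(\varphi)\}$ in probability,
\item if the potentials are bounded away from zero, then $\var\{NT_n^N(\varphi)\}=\mathcal O(1/N)$, and for large $N$ only the explicit splittings are used.
\end{enumerate}
\end{theorem}

\section{Obstructions to nonnegativity}\label{sec:negative}

\subsection{Continuation to negative correlations}

Fix $K\geq1$, $m\geq2$ and an open interval $J$. Let $P_1,\dots,P_K$ be distributions on a finite set $F\subset J$, with means $h=(h_1,\dots,h_K)$ and variances $d_1,\dots,d_K$. For $a\in\mathbb R^K$ and a symmetric $K\times K$ matrix $B$, put
\[
\Psi_{a,B}(P)=\sum_{u\in[K]}a_ud_u+h^\top Bh .
\]
Call $(a,B)$ \emph{attainable} if for every finite $F\subset J$ there are numbers $f_t(y)\geq0$ such that, for all $P$,
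\begin{equation}\label{eq:attain}
\Psi_{a,B}(P)=\sum_{t\in[K]^m}\sum_{y\in F^m}f_t(y)\prod_{i=1}^mP_{t_i}(y_i).
\end{equation}
The expectation of any nonnegative estimator has the form of the right-hand side when the last generation has $m$ particles, and the child of a parent of type $u$ takes a value with distribution $P_u$.

For a symmetric $K\times K$ matrix $R$ and $t\in[K]^m$, let $\Sigma_t(R)$ be the $m\times m$ matrix with entries $\mathbb I(i=j)+R_{t_it_j}$. Write $\mathcal R$ for the set of $R$ such that every $\Sigma_t(R)$ is positive definite, and $\mathbf 1$ for a vector of ones.

\begin{lemma}\label{lem:cont}
Suppose that $(a,B)$ is attainable, and that $B\mathbf 1=0$ or $0\in J$. Then $\sum_ua_u+\mathrm{tr}(BR)\geq0$ for every $R\in\mathcal R$.
\end{lemma}

A positive definite $R$ is the covariance of a vector of random type effects. The lemma is useful because $\mathcal R$ also contains matrices which correspond to no model. The next result, which uses a refinement of the matrix bound of \citet{Boh}, supplies those we need.

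\begin{lemma}\label{lem:R}
If $0<\rho<m/(2\lfloor m^2/4\rfloor)$, then $-\rho\,\mathrm{Id}+\Lambda\mathbf 1\mathbf 1^\top\in\mathcal R$ for all large $\Lambda$.
\end{lemma}

Part 2 of Theorem~\ref{thm:main} is obtained by applying these lemmas to (\ref{eq:neutral}).

\begin{remark}
The obstruction persists for rapidly mixing models. Suppose that lack of bias is required only when, for some finite sets $\mathsf X_0,\dots,\mathsf X_n$, each $M_p$ is carried by $\mathsf X_p$ and has all its probabilities within one per cent of uniform. For fixed sets, the variance and the expectation of the estimator are polynomials in these probabilities. They therefore agree for all models carried by the sets, and no other models are used in the proof.
\end{remark}

\subsection{Asymptotic variances}

\citet{LW} also give unbiased estimators of $\gamma_n(1)^2v_{p,n}(\varphi)$ and $\gamma_n(1)^2\sigma_n^2(\varphi)$. These quantities are simpler than the variance itself, but the sign constraint is more restrictive for them.

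\begin{theorem}\label{thm:terms}
Suppose that (R) holds, and consider estimators based on any particle numbers $m_{0:n}$.
\begin{enumerate}
\item $\gamma_n(1)^2v_{p,n}(\varphi)$ has a nonnegative unbiased estimator if and only if $p=n$.
\item If $0\in J$ and $\inf_xG_{n-1}(x)=0$, then $\gamma_n(1)^2\sigma_n^2(\varphi)$ has no nonnegative unbiased estimator.
\end{enumerate}
\end{theorem}

In the situation of part 2, the quantity $N\var\{\gamma_n^N(\varphi)\}$ has a nonnegative unbiased estimator for every large $N$, while its limit has none.

\section{Discussion}

\subsection{An illustration}

The linear Gaussian example of \citet{LW} has $100$ observations, and $\varphi=G_{99}$ satisfies (R). We have $(1-1/144)^{100}\approx0.4981$ and $(1-1/145)^{100}\approx0.5006$. With those potentials, the variance of the likelihood estimate therefore has a nonnegative unbiased single-run estimator if and only if $N\geq145$. For $N=128$ we find $2\kappa_{99}\approx139.2$, so the run must be enlarged to $140$ particles, and this suffices.

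More generally, $2\kappa_n$ is close to $2N(1-e^{-n/N})$. As $n/N$ increases from $\log2$, the number of particles required rises from $N$ towards $2N$. Half the squared difference of two independent runs is always nonnegative and unbiased, so for long horizons the cost of this elementary estimator cannot be improved upon.

\subsection{Concluding remarks}

Our results concern what is possible, and we do not claim that $T_n^N$ is more accurate than (\ref{eq:LW}). Under (\ref{eq:explicit}) a pair contributes only if its family sizes take prescribed values at every time, so the constant in our proof of Theorem~\ref{thm:consistent}, part 3, grows quickly with $n$. Any distributions with harmonic means $\theta$ and $\theta'$ whose supports respect $k+k'\leq m$ may replace $q_\theta$ and $q_{\theta'}$, and one may average over all pairs of initial particles. We have not optimized these choices.

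Two cases remain open. The first is the undecided value of $n$ for even $N$, when there is one. For constant potentials an estimator does exist there, because $\theta=\theta'=\kappa_p\leq N/2$ and (\ref{eq:explicit}) applies. The second is that of test functions such as indicators, which are covered by the construction but not by (R).

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
The expression for $\Gamma_0$ is immediate. Given the past, the particles at time $p$ are independent with law $f\mapsto\gamma_{p-1}^N(Q_pf)/\gamma_{p-1}^N(G_{p-1})$, and $\gamma_p^N(1)=\gamma_{p-1}^N(G_{p-1})$. Hence $\gamma_p^N$ has conditional mean $\gamma_{p-1}^NQ_p$ and conditional covariance form $N_p^{-1}\mathcal D_p(\gamma_{p-1}^N\otimes\gamma_{p-1}^N)$. The law of total covariance gives the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
The hypothesis implies $m\geq3$. Put $\epsilon=1/(m-1)$.

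\emph{Step 1: duality.} The left-hand sides in (\ref{eq:split}) form a vector in $\mathbb R^5$. As the $s[k,k']$ range over $\mathsf S$, subject to $\alpha[0,k']=\alpha'[k,0]=0$, these vectors form a convex cone. It is closed, because $\sum s[k,k']$ bounds every entry. It suffices to show that a linear functional which is nonnegative on this cone is nonnegative at the right-hand sides.

Such a functional assigns to an entry $(\tilde\alpha,\tilde\alpha',\tilde\beta)$ at $(k,k')$ the value $u_k\tilde\alpha+u_{k'}'\tilde\alpha'-2b\tilde\beta$, where $u_k$ and $u_k'$ are affine in $1/k$. Entries at $(k,0)$ and $(0,k)$ show that $u_k,u_k'\geq0$ for $k\in[m]$. The value at the right-hand sides is
\[
\Delta=u_N\alpha+u_N'\alpha'-2b\beta+\frac{\lambda\beta}N(u_1+u_1'-2b),
\]
so we may assume $b>0$. Entries with $\tilde\beta^2=\tilde\alpha\tilde\alpha'$ then give
\begin{equation}\label{eq:dual}
u_ku_{k'}'\geq b^2\qquad(k,k'\geq1,\ k+k'\leq m).
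\end{equation}
Let $\phi_k=(u_ku_k')^{1/2}$. This is a concave function of $1/k$ on $[1/m,1]$, so it lies above its chord. With the inequality of arithmetic and geometric means, this yields
\[
\Delta\geq2\beta\Bigl(1+\frac\lambda N\Bigr)\Bigl(\frac{N\phi_N+\lambda\phi_1}{N+\lambda}-b\Bigr)
\geq2\beta\Bigl(1+\frac\lambda N\Bigr)\{(1-z)\phi_m+z\phi_1-b\},
\]
where $z\in[0,1]$ solves $(1-z)/m+z=(1+\lambda)/(N+\lambda)$. By hypothesis the last ratio is at least $2m/(m^2-1)$, so
\begin{equation}\label{eq:z}
z\geq\epsilon\,\frac{m^2+1}{m^2-1}=\epsilon^2+\frac m{m^2-1}.
\end{equation}
By (\ref{eq:dual}), $\phi_1\geq b>0$. Put $x=u_m/u_1$, $y=u_m'/u_1'$ and $r=(xy)^{1/2}$. We must show that
\begin{equation}\label{eq:goal}
b/\phi_1\leq r+z(1-r).
\end{equation}
If $r\geq1$ the right-hand side is at least $1$, so assume $r<1$.

\emph{Step 2: the choice of sizes.} For $k\in[m-1]$ write $k'=m-k$. Then $u_k/u_1=x+\epsilon(1-x)k'/k$ and $u_{k'}'/u_1'=y+\epsilon(1-y)k/k'$. Set $w=y(1-x)$ and $w'=x(1-y)$. Using $(1-x)(1-y)=1-r^2-w-w'$ and $k'/k-\epsilon=m\epsilon(k'-1)/k$, we obtain
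\begin{equation}\label{eq:product}
\frac{u_ku_{k'}'}{\phi_1^2}=r^2+\epsilon^2(1-r^2)+m\epsilon^2F_k,\qquad
F_k=\frac{k'-1}k\,w+\frac{k-1}{k'}\,w'.
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\min_{k\in[m-1]}F_k\leq2\,\frac{m-1}{m+1}\,r(1-r).
\end{equation}
If $w\leq0$ then $F_1\leq0$, and if $w'\leq0$ then $F_{m-1}\leq0$. Otherwise $x,y\in(0,1)$ and $(ww')^{1/2}=r\{(1-x)(1-y)\}^{1/2}\leq r(1-r)$. In this case $F_k=(ww')^{1/2}e_k(t)$, where $t=(w'/w)^{1/2}$ and
\[
e_k(t)=\frac{k'-1}{kt}+\frac{(k-1)t}{k'} .
\]
The numbers $t_k=[k'(k'-1)/\{k(k+1)\}]^{1/2}$, $k\in[m-2]$, are decreasing, and substitution gives
\[
e_k(t_k)=e_{k+1}(t_k)=2\Bigl\{1-\frac m{(k+1)k'}\Bigr\}^{1/2}\leq2\,\frac{m-1}{m+1},
\]
since $(k+1)k'\leq(m+1)^2/4$. The same bound holds for $e_1$ on $[t_1,\infty)$ and for $e_{m-1}$ on $(0,t_{m-2}]$ by monotonicity. For $2\leq k\leq m-2$ it holds for $e_k$ on $[t_k,t_{k-1}]$ by convexity. These intervals cover $(0,\infty)$, which proves (\ref{eq:claim}).

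Now combine (\ref{eq:dual}), (\ref{eq:product}) and (\ref{eq:claim}), and write $1-r^2=(1-r)^2+2r(1-r)$. This gives
\[
\frac{b^2}{\phi_1^2}\leq r^2+2r(1-r)\Bigl(\epsilon^2+\frac m{m^2-1}\Bigr)+\epsilon^2(1-r)^2\leq\{r+z(1-r)\}^2,
\]
where the last step uses (\ref{eq:z}) and its consequence $z\geq\epsilon$. This is (\ref{eq:goal}).

\emph{Step 3: measurability.} Over the fixed closed convex cone of collections $s[\cdot,\cdot]$, minimize the squared norm plus $i$ times the squared residual in (\ref{eq:split}). The minimizer is continuous in $s$, and converges as $i\to\infty$ to the splitting of least norm.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Write $\lambda=\lambda_{p-1}$ and $\hat s=(\hat\alpha,\hat\alpha',\hat\beta)$. Given $\mathcal F_{p-1}$, the law of $(k_p,k_p')$ is $\Pi_p$, and $\pi+\pi'<1$ by the choice of $\tau$. We have $\Pi_p(k,k')>0$ whenever $\hat s[k,k']\neq0$. Indeed, if $\hat\beta>0$ then $\pi,\pi'>0$. If $\hat\beta=0$, a non-zero entry at $(N_p,0)$ requires $\hat\alpha>0$ and hence $\pi>0$, and likewise at $(0,N_p)$.

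It follows that $E(s_p\mid\mathcal F_{p-1})=\sum\hat s[k,k']$. Since $2\hat\beta\leq\hat\alpha+\hat\alpha'$,
\begin{equation}\label{eq:growth}
E(\alpha_p+\alpha_p'\mid\mathcal F_{p-1})\leq(1+\lambda/N_p)\|G_{p-1}\|^2(\alpha_{p-1}+\alpha_{p-1}'),
\end{equation}
which gives integrability.

Let $\Phi=\xi_{p-1}Q_p/g$ and $\Phi'=\xi_{p-1}'Q_p/g'$. If a family is empty, every term below which involves its law has coefficient zero. Put $W=\Phi\otimes\Phi'+\Phi'\otimes\Phi$. Given $\mathcal F_{p-1}$ and the sets $I_p,I_p'$, the particles in these sets are independent, with laws $\Phi$ and $\Phi'$ respectively. Thus $E(U_p\mid\mathcal F_{p-1})=\sum\hat\beta[k,k']W$. By (\ref{eq:split}) and $\mathcal Q_pU_{p-1}=\hat\beta W$, this is (\ref{eq:U}). In the same way,
\begin{align*}
E(C_p\mid\mathcal F_{p-1})
&=\sum\Bigl\{\hat\alpha[k,k']\Bigl(\Phi\otimes\Phi+\frac{\cov_\Phi}k\Bigr)
+\hat\alpha'[k,k']\Bigl(\Phi'\otimes\Phi'+\frac{\cov_{\Phi'}}{k'}\Bigr)-\hat\beta[k,k']W\Bigr\}\\
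&=\hat\alpha\,\Phi\otimes\Phi+\hat\alpha'\,\Phi'\otimes\Phi'-\hat\beta W\\
&\quad+\frac1{N_p}\bigl\{(\hat\alpha+\lambda\hat\beta)\cov_\Phi+(\hat\alpha'+\lambda\hat\beta)\cov_{\Phi'}
+\lambda\hat\beta(\Phi\otimes\Phi+\Phi'\otimes\Phi'-W)\bigr\}.
\end{align*}
The second line is $\mathcal Q_pC_{p-1}$. Evaluated at $(f_1,f_2)$, the braces in the third line equal
\[
(\hat\alpha+\lambda\hat\beta)\Phi(f_1f_2)+(\hat\alpha'+\lambda\hat\beta)\Phi'(f_1f_2)
-(\hat\alpha\,\Phi\otimes\Phi+\hat\alpha'\,\Phi'\otimes\Phi'+\lambda\hat\beta W)(f_1,f_2),
\]
which is $\mathcal D_p\{C_{p-1}+(1+\lambda)U_{p-1}\}(f_1,f_2)$. This proves (\ref{eq:C}).

Finally, $E(C_0)=\Gamma_0$ and $E(U_0)=N_0^{-1}\gamma_0\otimes\gamma_0$. The stated expectations follow by induction from Lemma~\ref{lem:rec} and the identities $(1+\lambda_{p-1})(1-\omega_{p-1})=1$ and $(1+\lambda_{p-1}/N_p)(1-\omega_{p-1})=1-\omega_p$.
\end{proof}

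\begin{proof}[Proof of Lemma~\ref{lem:cont}]
Let $\psi:\mathbb R\to\mathbb R$ be measurable with finite range. Take $y_0\in J$, with $y_0=0$ if $B\mathbf 1\neq0$, and $c>0$ so small that $y_0+c\psi(\mathbb R)\subset J$. The map $y\mapsto y_0+cy$ multiplies $\Psi_{a,B}$ by $c^2$. A representation (\ref{eq:attain}) therefore holds with $F=\psi(\mathbb R)$.

For $R\in\mathcal R$, let $E_{t,R}$ denote expectation under $Y\sim\mathcal N\{0,\Sigma_t(R)\}$. Let $E_{uv,R}$ denote the same for any $t$ with $(t_1,t_2)=(u,v)$. Suppose first that $R$ is positive definite. Draw $\Theta\sim\mathcal N(0,R)$, let $P_u$ be the image of $\mathcal N(\Theta_u,1)$ under $\psi$, and average (\ref{eq:attain}) over $\Theta$. With $\psi$ applied coordinatewise on the right, this gives
\begin{equation}\label{eq:analytic}
\sum_u\frac{a_u}2E_{uu,R}[\{\psi(Y_1)-\psi(Y_2)\}^2]+\sum_{u,v}B_{uv}E_{uv,R}\{\psi(Y_1)\psi(Y_2)\}
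=\sum_tE_{t,R}[f_t\{\psi(Y)\}].
\end{equation}
Centred normal laws form an exponential family in the precision matrix, so the expectation of a bounded measurable function is real-analytic in the positive definite covariance matrix. Both sides of (\ref{eq:analytic}) are thus real-analytic on the open convex set $\mathcal R$. They agree on the non-empty open subset of positive definite $R$, and hence throughout $\mathcal R$.

The right-hand side is nonnegative for every $R\in\mathcal R$. Now let $\psi(y)\to y$ pointwise, with $|\psi(y)|\leq|y|$. By dominated convergence the left-hand side tends to $\sum_ua_u+\sum_{u,v}B_{uv}R_{uv}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:R}]
Fix $t$, and let $Z$ be the $m\times K$ matrix with entries $\mathbb I(t_i=u)$ and column sums $\ell_u$. For the stated $R$ we have $\Sigma_t(R)=\mathrm{Id}-\rho ZZ^\top+\Lambda\mathbf 1\mathbf 1^\top$. Let $H$ be the orthogonal projection onto $\mathbf 1^\perp\subset\mathbb R^m$. The non-zero eigenvalues of $HZZ^\top H$ are those of $Z^\top HZ=\mathrm{diag}(\ell)-\ell\ell^\top/m$, whose absolute row sums are
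\[
2\ell_u(m-\ell_u)/m\leq2\lfloor m^2/4\rfloor/m<1/\rho .
\]
Hence $\mathrm{Id}-\rho ZZ^\top$ is positive definite on $\mathbf 1^\perp$. Taking a Schur complement shows that $\Sigma_t(R)$ is positive definite for large $\Lambda$, and there are only finitely many $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For part 1, $T_n^N(\varphi)$ is nonnegative and, by Lemma~\ref{lem:mean}, has expectation $\Gamma_n(\varphi,\varphi)$. Its computation does not involve $M_{0:n}$. Averaging over the retention decisions makes it a function of $(A,\zeta)$.

For part 2, put $m=m_n$ and fix $K\geq2$. For each $p<n$ choose distinct points $x_p^1,\dots,x_p^K$. Given a finite $F\subset J$, choose for each $y\in F$ a point $x(y)$ with $\varphi\{x(y)\}=y$. Let $M_0$ be uniform on the $x_0^u$, and put
\[
M_p(x_{p-1}^u,\cdot)=\delta_{x_p^u}\quad(0<p<n),\qquad
M_n(x_{n-1}^u,\cdot)=\sum_{y\in F}P_u(y)\delta_{x(y)},
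\]
with each kernel constant elsewhere.

The run has finitely many outcomes. The probability of each is a nonnegative number, not depending on $P$, multiplied by $\prod_iP_{t_i}(y_i)$, where $\zeta_n^i=x(y_i)$ and its parent is at $x_{n-1}^{t_i}$. The expectation of a nonnegative estimator is therefore of the form (\ref{eq:attain}). By Lemma~\ref{lem:rec}, the variance equals $\Psi_{a,B}(P)$ for a pair $(a,B)$ which does not depend on $F$ and is polynomial in the numbers $G_p(x_p^u)$. If a nonnegative unbiased estimator exists, this pair is attainable.

We next pass to constant potentials. By (R), $\mathsf X$ is uncountable, so $G_p$ is bounded away from zero on some infinite set. There is then a sequence of distinct points along which $G_p$ converges to a positive limit. Take the $x_p^u$ further and further along this sequence. For each $F$ the right-hand sides of (\ref{eq:attain}) form a finitely generated, and hence closed, cone. The limiting pair is thus attainable, and it is a positive multiple of the pair for $G_p\equiv1$.

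When $G_p\equiv1$, the measure $\gamma_p$ is uniform on the $x_p^u$ for $p<n$, and induction in Lemma~\ref{lem:rec} gives $\Gamma_p=(1-\omega_p)\cov_{\gamma_p}$. One further step gives (\ref{eq:neutral}), that is,
\[
a_u=\frac1{KN_n},\qquad B=\frac{1-\omega_n}K\Bigl(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^\top}K\Bigr).
\]
As $B\mathbf 1=0$, Lemmas~\ref{lem:cont} and~\ref{lem:R} imply
\[
\frac1{N_n}-\rho(1-\omega_n)\Bigl(1-\frac1K\Bigr)\geq0\qquad\text{for all }0<\rho<\frac m{2\lfloor m^2/4\rfloor}.
\]
Letting $K\to\infty$ we obtain $2\kappa_n\leq4\lfloor m^2/4\rfloor/m$. This bound equals $m$ for even $m$, and $m-1/m$ for odd $m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Here $\kappa_p$ increases with $p$, and $2\kappa_n\leq N-1/N$ is the same as (\ref{eq:threshold}). Parts 1 and 3 follow from Theorem~\ref{thm:main}. At most one $n$ is undecided, because $(1-1/N)(1+N^{-2})<1$.

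For part 2, if $n+1\geq N\log2$ then $\omega_n<e^{-(n+1)/N}\leq1/2$. If $n+1\leq(N-1)\log2$ then $N\geq3$. The inequality $-(N-1)\log(1-1/N)\leq1-1/(2N)$ then gives $\log(2\omega_n)\geq(\log2)/(2N)\geq N^{-2}$, which implies (\ref{eq:threshold}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistent}]
Let $Y_j=NT_j(\varphi)$ and $\nu=E(Y_j)=N\var\{\gamma_n^N(\varphi)\}$. By Proposition~\ref{prop:known}, $\nu\to\gamma_n(1)^2\sigma_n^2(\varphi)$. The pairs are exchangeable, and both $N(1-\omega_p)$ and $\lambda_p/N$ have finite positive limits. Put $Z_p^j=E(Y_j\mid\mathcal F_p)\geq0$. By (\ref{eq:C})--(\ref{eq:U}), $Z_p^j$ is a function of the variables $(s_p,\xi_p,\xi_p')$ of pair $j$ alone. By (\ref{eq:growth}), $Z_p^j\leq DN(\alpha_p+\alpha_p')$ for a constant $D$ not depending on $N$.

\emph{Step 1: truncation.} Choose $\delta_p\in(0,\eta_p(G_p))$ for $p<n$. Let $H_p^j$ be the event that, for every $q<p$, we have $\eta_q^N(G_q)\geq\delta_q$, and $G_q\geq\delta_q$ at every particle in the sets $I_q,I_q'$ of pair $j$. These events decrease with $p$, the event $H_0^j$ is certain, and $H_p^j\in\mathcal F_{p-1}$. We claim that there are constants $D_p$, depending on the thresholds only through $\delta_0,\dots,\delta_{p-1}$, such that for large $N$, on $H_p^j\cap\{s_p\neq0\}$,
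\begin{equation}\label{eq:bounds}
1\leq k_p,k_p'\leq D_p,\qquad\alpha_p,\alpha_p'\leq D_p\beta_p,\qquad N\beta_p\leq D_p .
\end{equation}
This is clear for $p=0$. Since $s_{p-1}=0$ implies $s_p=0$, for the inductive step we work on $H_p^j\cap\{s_{p-1}\neq0\}$. There $\tau=1$, and $g$, $g'$ and $\eta_{p-1}^N(G_{p-1})$ lie in $[\delta_{p-1},\|G_{p-1}\|]$. Thus $N\pi$ and $N\pi'$ lie in a fixed compact subset of $(0,\infty)$, and $\hat\alpha/\hat\beta$, $\hat\alpha'/\hat\beta$ and $N\hat\beta$ are bounded.

It follows that $\theta\leq1+N_p\hat\alpha/(\lambda_{p-1}\hat\beta)$ is bounded, and so is $\theta'$. For large $N$ the rule (\ref{eq:explicit}) therefore applies, and its non-zero entries have bounded, positive indices. At such indices $\Pi_p$ is bounded away from zero. So $s_p$ is a bounded multiple of $\hat s+(\lambda_{p-1}\hat\beta/N_p)(1,1,1)$, which proves (\ref{eq:bounds}).

\emph{Step 2: the truncation error.} Let $\tilde Y_j=Y_j\mathbb I(H_n^j)$ and $\varepsilon_N=E(Y_j-\tilde Y_j)$, so that
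\[
\varepsilon_N=\sum_{p<n}E\{Z_p^j\,\mathbb I(H_p^j\setminus H_{p+1}^j)\}.
\]
On $H_p^j$ we have $Z_p^j\leq2DD_pN\beta_p\leq2DD_p^2$. Let $f=\mathbb I(G_p<\delta_p)$. On $H_p^j\setminus H_{p+1}^j$, if $s_p\neq0$, then either $\eta_p^N(G_p)<\delta_p$ or $\xi_p(f)+\xi_p'(f)\geq1/D_p$. In the second case $\beta_p\leq D_pU_p(1,f)$. Lemma~\ref{lem:mean} now gives
\[
\varepsilon_N\leq\sum_{p<n}2DD_p^2\bigl[\Pr\{\eta_p^N(G_p)<\delta_p\}+N(1-\omega_p)\gamma_p(1)\gamma_p(G_p<\delta_p)\bigr].
\]
The probabilities tend to zero by Proposition~\ref{prop:known}. Since $G_p>0$, we can make $\limsup_N\varepsilon_N$ arbitrarily small by choosing $\delta_0,\dots,\delta_{n-1}$ in that order.

\emph{Step 3: two pairs.} Work on $H_p^1\cap H_p^2$, and suppose that $s_{p-1}\neq0$ for both pairs, as otherwise $Z_p^1Z_p^2=0$. Given $\mathcal F_{p-1}$ and the four family sizes at time $p$, the variables $Z_p^1$ and $Z_p^2$ are independent, and the law of each depends on the sizes only through those of its own pair.

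The sizes are multinomial. Let $\ell_j$ be the total size of pair $j$, and $\varpi_j$ its value of $\pi+\pi'$. The ratio of the joint probability of the four sizes to the product of the two marginal probabilities is
\[
\frac{(N_p)_{\ell_1+\ell_2}}{(N_p)_{\ell_1}(N_p)_{\ell_2}}\,
\frac{(1-\varpi_1-\varpi_2)^{N_p-\ell_1-\ell_2}}{(1-\varpi_1)^{N_p-\ell_1}(1-\varpi_2)^{N_p-\ell_2}}
\leq(1-\varpi_1)^{-\ell_2}(1-\varpi_2)^{-\ell_1},
\]
where $(N_p)_\ell$ is a falling factorial. By Step 1, this bound is $1+\mathcal O(1/N)$ uniformly over the sizes at which $Z_p^1Z_p^2$ can be non-zero. Hence
\[
E(Z_p^1Z_p^2\mid\mathcal F_{p-1})\leq\{1+\mathcal O(1/N)\}Z_{p-1}^1Z_{p-1}^2\qquad\text{on }H_p^1\cap H_p^2 .
\]
Iterating, and using the independence of $Z_0^1$ and $Z_0^2$, we obtain $E(\tilde Y_1\tilde Y_2)\leq\nu^2+\mathcal O(1/N)$.

\emph{Step 4: conclusion.} The $\tilde Y_j$ are bounded uniformly in $N$, have mean $\nu-\varepsilon_N$, and number $L\sim c_0N/2$. Their average $\tilde Y$ therefore satisfies
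\[
E\{(\tilde Y-\nu)^2\}\leq2\nu\varepsilon_N+\mathcal O(1/N),\qquad
E|NT_n^N(\varphi)-\tilde Y|=\varepsilon_N .
\]
With Step 2 this proves part 1. For part 3, take $\delta_p<\inf_xG_p(x)$, so that the events $H_p^j$ are certain and $\varepsilon_N=0$. For part 2, $NT_n^N(\varphi-c)$ is a quadratic polynomial in $c$, and by part 1 it converges in probability for each $c$. Its coefficients therefore converge, and we may substitute $c=\eta_n^N(\varphi)$ and apply Proposition~\ref{prop:known}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:terms}]
For part 1, $\gamma_n(1)^2v_{n,n}(\varphi)$ is the integral of $\{\varphi(x)-\varphi(x')\}^2/2$ under $\gamma_n\otimes\gamma_n$. By Proposition~\ref{prop:known}, applied with particle numbers $m_{0:n}$, the integral under $\mu^N$ is a nonnegative unbiased estimator.

For $p<n$, use the models and the limit in the proof of Theorem~\ref{thm:main}, with $K=2$. When $G_q\equiv1$, the quantity to be estimated is $(h_1-h_2)^2/4$. If an estimator existed, the pair $a=0$, $B=(\mathrm{Id}-\mathbf 1\mathbf 1^\top/2)/2$ would be attainable. Lemmas~\ref{lem:cont} and~\ref{lem:R} would then give $-\rho/2\geq0$ for some $\rho>0$.

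For part 2, take kernels which do not depend on the previous state. Let $M_p$ be a point mass for $p<n-1$, let $M_{n-1}=e\,\delta_x+(1-e)\delta_{x'}$ with $0<e<1$, and let $M_n=\sum_{y\in F}P_1(y)\delta_{x(y)}$. Then $\gamma_n(1)$ does not depend on $P_1$, and
\[
\sigma_n^2(\varphi)=\frac{d_1}{c_n}+\frac{\chi h_1^2}{c_{n-1}},\qquad
\chi=\frac{\eta_{n-1}(G_{n-1}^2)}{\eta_{n-1}(G_{n-1})^2}-1 .
\]
If an estimator existed, the pair $(1/c_n,\chi/c_{n-1})$ would be attainable with $K=1$. Lemma~\ref{lem:cont} with $R=-1/(2m_n)$ would give $\chi\leq2m_nc_{n-1}/c_n$. But $\chi\to1/e-1$ as $G_{n-1}(x')\to0$, and $e$ may be taken arbitrarily small.
\end{proof}

\begin{thebibliography}{99}

\bibitem[B\"ohning(1992)]{Boh}
D. B\"ohning. Multinomial logistic regression algorithm. \emph{Ann. Inst. Statist. Math.}, 44:197--200, 1992.

\bibitem[C\'erou et~al.(2011)]{CDG}
F. C\'erou, P. Del Moral and A. Guyader. A nonasymptotic theorem for unnormalized Feynman--Kac particle models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 47:629--649, 2011.

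\bibitem[C\'erou et~al.(2026)]{CHR}
F. C\'erou, P. H\'eas and M. Rousset. Extended variance estimation in sequential Monte Carlo. arXiv:2612.13796, 2026.

\bibitem[Chan and Lai(2013)]{CL}
H. P. Chan and T. L. Lai. A general theory of particle filters in hidden Markov models and some applications. \emph{Ann. Statist.}, 41:2877--2904, 2013.

\bibitem[Du and Guyader(2021)]{DG}
Q. Du and A. Guyader. Variance estimation in adaptive sequential Monte Carlo. \emph{Ann. Appl. Probab.}, 31, 2021. arXiv:1909.13602.

\bibitem[Ghosh(1996)]{Ghosh}
M. Ghosh. On the nonexistence of nonnegative unbiased estimators of variance components. \emph{Sankhy\=a B}, 58, 1996.

\bibitem[Horvitz and Thompson(1952)]{HT}
D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. \emph{J. Amer. Statist. Assoc.}, 47:663--685, 1952.

\bibitem[Jacob and Thiery(2015)]{JT}
P. E. Jacob and A. H. Thiery. On nonnegative unbiased estimators. \emph{Ann. Statist.}, 43:769--784, 2015.

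\bibitem[Janati El Idrissi et~al.(2024)]{JLP}
Y. Janati El Idrissi, S. Le Corff and Y. Petetin. Variance estimation for sequential Monte Carlo algorithms: a backward sampling approach. \emph{Bernoulli}, 30, 2024. arXiv:2204.01401.

\bibitem[LaMotte(1973)]{LaMotte}
L. R. LaMotte. On non-negative quadratic unbiased estimation of variance components. \emph{J. Amer. Statist. Assoc.}, 68:728--730, 1973.

\bibitem[Lee and Whiteley(2018)]{LW}
A. Lee and N. Whiteley. Variance estimation in the particle filter. \emph{Biometrika}, 105:609--625, 2018. Section numbers refer to arXiv:1509.00394.

\bibitem[Mastrototaro and Olsson(2023)]{MO}
A. Mastrototaro and J. Olsson. Adaptive online variance estimation in particle filters: the ALVar estimator. \emph{Stat. Comput.}, 33, 2023. arXiv:2207.09590.

\bibitem[Olsson and Douc(2019)]{OD}
J. Olsson and R. Douc. Numerically stable online estimation of variance in particle filters. \emph{Bernoulli}, 25, 2019. arXiv:1701.01001.

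\bibitem[Pukelsheim(1981)]{Puk}
F. Pukelsheim. On the existence of unbiased nonnegative estimates of variance covariance components. \emph{Ann. Statist.}, 9:293--299, 1981.

\bibitem[Yates and Grundy(1953)]{YG}
F. Yates and P. M. Grundy. Selection without replacement from within strata with probability proportional to size. \emph{J. R. Statist. Soc. B}, 15:253--261, 1953.

\end{thebibliography}
\end{document}
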